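\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{teA}{Theorem} \renewcommand{\theteA}{\Alph{teA}}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Slowest Discounting That Guarantees Overtaking Optimal Controls
in Problems with Restart or Exhaustible Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\leftskip=10mm\rightskip=\leftskip\noindent
For two classes of autonomous infinite-horizon problems we determine how fast
the discount factor $\rho$ must decrease for an overtaking optimal control
always to exist. In both the answer is $\rho(t)=O(1/t)$, which allows the
integral functional to diverge. We assume the Filippov--Cesari conditions, but
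neither concavity in the state nor boundedness of the state space. In the first
class the utility is bounded above, and after time $T$ the system can be
restarted in time $o(T)$ with utility loss $o(T)$. If $\rho$ is convex and
$t\rho(t)$ is bounded, then a single control is optimal on every interval $[0,T]$
up to an error that tends to zero. If $t\rho(t)$ is unbounded, or if convexity
of $\rho$ is dropped, existence can fail in a concave one-sector model. In the
second class the utility is bounded, exhaustible resources enter only through
budget constraints, and a change in the other initial stocks costs a bounded
amount of utility. There the same threshold holds for all nonincreasing $\rho$.

\medskip MSC2020: 49J15, 49J45, 91B62

}\vskip 8mm

The general existence theorems for infinite-horizon optimal control problems
rely on a condition that makes the distant future negligible. Balder~\cite{Ba}
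required strong uniform integrability of the positive part of the integrand.
Dmitruk and Kuz'kina~\cite{DK} required only that the integrals over remote
intervals be uniformly small from above, and Besov~\cite{Be} proved existence
under this requirement in Balder's generality; see also~\cite{Bo}. The example
by which Besov separates his theorem from Balder's is an autonomous problem with
the nonsummable discount factor $1/(t+1)$.

We show that this factor marks an exact boundary. The question behind the result
goes back to Ramsey~\cite{Ra}, von Weizs\"acker~\cite{vW} and Gale~\cite{Ga}: how
much must the future be discounted for an optimal plan to exist? If the utility
is bounded above, a summable factor is enough by Balder's theorem. Without
discounting, existence can fail even in the overtaking sense. The two classical
reasons are that capital may be worth accumulating forever and that an
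exhaustible resource may be worth consuming ever more slowly. Between these cases
lie the nonsummable factors that tend to zero, such as $(1+t)^{-\alpha}$ with
$0<\alpha\le1$; see~\cite{LP,We} for the role of power factors in economics.

Known existence results for divergent functionals usually rest on an optimal
steady state or another turnpike property~\cite{Ga,BH,CHL,Za}, or on prescribed
asymptotics of the data~\cite{BG}. The closest result known to us is that of
Schochetman and Smith~\cite{SS}. They obtain overtaking optimal solutions in
discrete time when the discounted costs tend to zero and every feasible path can
be joined from every feasible state in bounded time. The latter property fails
when stocks grow without bound and when they are exhaustible.

Our main result, Theorem~\ref{t1}, does not require that one trajectory can join
another. It requires only that the system can start over, as it can in growth
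models with free disposal and productive initial stocks. For utilities bounded
above and convex factors $\rho(t)=O(1/t)$ it gives a uniformly overtaking optimal
control, even when the condition of~\cite{DK,Be} cannot be used after any
time-dependent normalization of the utility. Theorem~\ref{t2} shows that the
bound $O(1/t)$ is necessary. Theorem~\ref{t3} establishes the same threshold for a
class of problems with exhaustible resources; its positive part is derived from
Besov's theorem. Some structural hypothesis is unavoidable: for arbitrary
autonomous problems nothing weaker than summability suffices
(Example~\ref{ex4}).

\medskip

We now state the problem. A \emph{discount factor} is a positive nonincreasing
function $\rho$ on $\R_+:=[0,\infty)$; convex factors are taken to be continuous
at zero. Consider
\begin{gather}\label{p1}
 \int_0^\infty\rho(t)\,g(x(t),u(t))\,dt\to\max,\qquad x(0)=x_0,\\ \label{p2}
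 \dot x(t)=f(x(t),u(t)),\quad x(t)\in A,\quad u(t)\in U(x(t))
 \qquad\text{for a.e. }t\in\R_+ .
\end{gather}
A \emph{process} is a pair $(x,u)$, with $x$ locally absolutely continuous and
$u$ measurable, that satisfies~\eqref{p2}. It is \emph{admissible} if $x(0)=x_0$.
The function $w(t)=g(x(t),u(t))$ of an admissible process is called a (utility)
\emph{stream}. We impose the following conditions:
\begin{enumerate}[(i)]\itemsep=0pt
\item $A\subset\R^n$ is closed; the part of the graph
$\cU:=\{(\chi,\upsilon)\mid\chi\in A,\ \upsilon\in U(\chi)\}\subset\R^{n+m}$ over
each compact set is compact; $f\colon\cU\to\R^n$ is continuous and
$|f(\chi,\upsilon)|\le C_0(1+|\chi|)$;
\item $g\colon\cU\to\R\cup\{-\infty\}$ is upper semicontinuous and bounded above;
\item for each $\chi\in A$ the set
$\{(z^0,z)\in\R\times\R^n\mid z^0\le g(\chi,\upsilon),\ z=f(\chi,\upsilon),\
\upsilon\in U(\chi)\}$ is convex;
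\item at least one stream is locally integrable.
\end{enumerate}

Put $J_T(w):=\int_0^T\rho w\,dt$, and let $V(T)$ be the supremum of $J_T$ over all
streams. It is finite by (ii) and~(iv). An admissible process with a locally
integrable stream $w_*$ is \emph{overtaking optimal} if
$$
 \varliminf_{T\to\infty}\bigl(J_T(w_*)-J_T(w)\bigr)\ge0
 \qquad\text{for every stream }w,
$$
and \emph{weakly overtaking optimal} if this holds with the upper limit. It is
\emph{uniformly overtaking optimal} (cf.~\cite{Ca}) if $V(T)-J_T(w_*)\to0$. The
last property is the strongest of the three.

To describe starting over, call a measurable function
$\gamma\colon[0,S]\to\R\cup\{-\infty\}$ a \emph{cycle} of length $S>0$ if for every
stream $w$ there is a stream $\widetilde w$ such that
$$
 \widetilde w(t)\ge\gamma(t)\ \text{ for a.e. }t\le S,\qquad
 \widetilde w(t)\ge w(t-S)\ \text{ for a.e. }t>S .
$$
Applying the definition twice shows that a concatenation of two cycles is a
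cycle. Say that a state $\chi$ is \emph{not worse} than $\chi'$ if for every
process starting at $\chi'$ there is one starting at $\chi$ whose utility is a.e.\
at least as large. If an admissible process is at time $S$ in a state not worse
than $x_0$, then its stream restricted to $[0,S]$ is a cycle. Our restart condition
is the following:
\begin{enumerate}
\item[(v)] there are nonnegative functions $\tau(T)=o(T)$ and
$\theta(T)=o(1/\ln T)$ such that, for all sufficiently large $T$, every stream $w$
admits a cycle $\gamma$ of length $S\in[T,T+\tau(T)]$ with
$$
 \gamma\ge w-\theta(T)\ \text{ a.e. on }[0,T],\qquad
 \int_T^S|\gamma|\,dt\le\tau(T).
$$
\end{enumerate}
This condition does not involve $\rho$. It is easy to verify in the standard
growth models.

\begin{prp}\label{a1}
Under \textup{(i)--(iv),} condition \textup{(v)} holds in each of the following
cases.
\begin{enumerate}
\item[\upshape(a)] The function $g$ is bounded, and the states reachable at time $T$
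can be steered to states not worse than $x_0$ in a time that is uniformly $o(T)$.
\item[\upshape(b)] \textup(One sector, any returns to scale.\textup) $A=\R_+$,
$\dot x=u-\mu x$ with $\mu\ge0$, $0\le u\le F(x)$, and $g=W(F(x)-u)$. Here $W$ is
bounded and nondecreasing, $F$ is continuous and nondecreasing, $x_0>0$,
$F(\chi)>\mu\chi$ on $(0,x_0]$, and $F(\chi)/\chi\to\infty$ as $\chi\to0$.
\item[\upshape(c)] \textup(Many sectors, convex technology.\textup) $A=\R_+^n$,
$\dot x=u$, the set $\cU$ is convex, $g$ is concave, and $\chi$ is not worse than
$\chi'$ whenever $\chi\ge\chi'$. Moreover, $(x_0,0)\in\cU$ with $g(x_0,0)>-\infty$,
and there are $r,p,C_1>0$ such that $(sx_0,rsx_0)\in\cU$ and
$g(sx_0,rsx_0)\ge-C_1s^{-p}$ for $0<s\le1$.
\end{enumerate}
\end{prp}

\begin{proof}
In case (a), follow the given process up to time $T$, then steer, and take
$\theta=0$.

In case (b), a larger stock is not worse than a smaller one, since the same
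investment $u(\cdot)$ can be used. Also $x(T)\ge x_0e^{-\mu T}$. If $x(T)<x_0$, then
investing the whole output restores $x_0$ in time at most
$\int_{x_0e^{-\mu T}}^{x_0}(F(\chi)-\mu\chi)^{-1}d\chi=o(T)$. So (a) applies.

In case (c), put $s=\ln^{-2}T$ and follow $(1-s)x(t)+sx_0$ on $[0,T]$. By concavity
the utility is at least $w(t)-s(\sup g-g(x_0,0))$, and the final state is not
worse than $sx_0$. From $sx_0$ the motion $\dot x=rx$ reaches $x_0$ in time
$r^{-1}\ln(1/s)$, with utility of absolute value $O(s^{-p})$. Both this time and
the integral of the absolute value of the utility are $o(T)$.
\end{proof}

Our main result is the following.

\begin{teo}\label{t1}
Let conditions \textup{(i)--(v)} hold, and let $\rho$ be a convex discount factor
with $\sup_t t\rho(t)<\infty$. Then problem \eqref{p1}, \eqref{p2} has a uniformly
overtaking optimal process.

If in addition $\varliminf_{t\to\infty}t\rho(t)>0$, as for $\rho(t)=1/(t+1)$, then
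this process can be chosen so that its mean utility $T^{-1}\int_0^Tw_*\,dt$
converges to a limit that is at least
$\varlimsup_{T\to\infty}T^{-1}\int_0^Tw\,dt$ for every stream $w$.
\end{teo}

Every factor with a nonincreasing discount rate $-\dot\rho/\rho$ is convex. In
particular, so is every mixture of exponential factors.

As in the theory of agreeable plans~\cite{HM,Ca}, we obtain the solution as a
limit of finite-horizon solutions. For this we use the classical compactness and
lower closure theorem in the following form.\footnote{One control $u_*$ serves
for all $T$ and all weights: choose $u_*(t)$ measurably so as to maximize
$g(x_*(t),\upsilon)$ among the $\upsilon\in U(x_*(t))$ with
$f(x_*(t),\upsilon)=\dot x_*(t)$.}

\begin{teA}[{see \cite[Theorems 2.1 and 3.2]{Ba}, \cite{Ce}}]\label{tA}
Let \textup{(i)--(iii)} hold, and let $w_k$ be streams with
$\varliminf_k\int_0^Tw_k\,dt>-\infty$ for every $T$. Then there are a subsequence
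and a stream $w_*$ such that, along this subsequence,
$$
 \varlimsup_{k\to\infty}\int_0^T\pi w_k\,dt\le\int_0^T\pi w_*\,dt
$$
for every $T>0$ and every positive continuous weight $\pi$.
\end{teA}

The idea of the proof is to compare a finite-horizon solution with a delayed copy
of itself. For bounded utility, a delay of order $T$ introduced at time $T$ costs
$O(T\rho(T))$. In the harmonic case this is bounded but not small.
Lemma~\ref{l1} bounds the cost more precisely, by the accumulated shortfall of the
solution from the best mean utility. Lemma~\ref{l2} shows that the discounted
shortfall tends to zero, because a large one could profitably be postponed.

Until the end of the proof of Theorem~\ref{t1} we assume its hypotheses. Fix
$C\ge1$ with $t\rho(t)\le C$, and let $-\sigma$ be the right derivative of $\rho$.
On $(0,\infty)$ the function $\sigma$ is positive and nonincreasing, and
\begin{equation}\label{sig}
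 \sigma(S)\le\frac{\rho(S/2)}{S/2}\le\frac{4C}{S^2}.
\end{equation}

The supremum of the mean values of all cycles is finite by (ii), (iv) and~(v).
Subtracting a constant from $g$ affects neither the hypotheses (after $\tau$ is
multiplied by a constant) nor the conclusions. So we assume that \emph{this
supremum is zero}, and we fix $b\ge1$ with $g\le b$. Condition~(v) now gives
$\int_0^Tw\,dt\le T\theta(T)+\tau(T)$ for all streams and all large $T$. Hence there
is a nonnegative nonincreasing function $e$ with $e(T)\to0$ such that
\begin{equation}\label{e}
 \int_0^tw\,ds\le t\,e(T)\qquad\text{for all streams $w$ and all }t\ge T>0.
\end{equation}
Next, $\theta(T)\int_0^T\rho\,dt+\rho(T)\tau(T)\to0$, since
$\int_0^T\rho\,dt=O(\ln T)$. So there are $T_0>0$ and a nonincreasing function
$\beta$ with $\beta(T)\to0$ such that, for $T\ge T_0$, each stream $w$ admits a cycle
$\gamma$ of length $S$ with
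\begin{equation}\label{close}
 T\le S\le2T,\qquad J_S(\gamma)\ge J_T(w)-\beta(T).
\end{equation}

For $R=1,2,\dots$ choose a stream $w_R$ with $J_R(w_R)\ge V(R)-1/R$. It is
integrable on $[0,R]$. Define its \emph{shortfall} by
$a_R(t):=-\int_0^tw_R\,ds$. For $0\le t\le t'\le R$ we have
\begin{equation}\label{parts}
 J_t(w_R)=-\rho(t)a_R(t)-\int_0^ta_R\sigma\,ds,\qquad
 a_R(t')\ge a_R(t)-b(t'-t).
\end{equation}

\begin{lem}\label{l1}
If $0<T\le S\le R/2$ and $\gamma$ is a cycle of length $S$, then
$$
 J_S(\gamma)\le-\int_0^Ta_R(t)\bigl(\sigma(t)-\sigma(t+S)\bigr)\,dt
 +2S\rho(T)e(T)+bS\rho(R)+\frac1R .
$$
\end{lem}

\begin{proof}
Write $a=a_R$. Some stream majorizes $\gamma$ followed by $w_R$, so
$$
 J_S(\gamma)+\int_0^{R-S}\rho(t+S)w_R(t)\,dt\le V(R)\le J_R(w_R)+\frac1R .
$$
Integrating by parts in the two integrals that contain $w_R$, we obtain
$$
 J_S(\gamma)\le-\int_0^Ra(t)k(t)\,dt+\rho(R)\bigl(a(R-S)-a(R)\bigr)+\frac1R,
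$$
where $k(t)=\sigma(t)-\sigma(t+S)$ for $t\le R-S$ and $k(t)=\sigma(t)$ for $t>R-S$.
The second term is at most $bS\rho(R)$ by~\eqref{parts}. Convexity of $\rho$ gives
$k\ge0$. Therefore, by~\eqref{e},
\begin{multline*}
 -\int_T^Rak\,dt\le e(T)\int_T^Rt\,k(t)\,dt\\
 =e(T)\left(\int_T^{T+S}t\sigma(t)\,dt+S\int_{T+S}^R\sigma(t)\,dt\right)
 \le2S\rho(T)e(T).
\end{multline*}
This proves the lemma.
\end{proof}

\begin{lem}\label{l2}
The quantity $M(T):=\varlimsup_{R\to\infty}\max_{[0,T]}a_R\ge0$ is finite for every
$T$, and $\rho(T)M(T)\to0$ as $T\to\infty$.
\end{lem}

\begin{proof}
Fix $T$. By repeating an integrable cycle we get an integrable cycle of length
$S\ge T+1$ with $\sigma(S)<\sigma(T+1)$. Lemma~\ref{l1}, with $T+1$ in place of $T$,
shows that $\int_0^{T+1}a_R(t)(\sigma(t)-\sigma(t+S))\,dt$ is bounded above for
large $R$. The weight here is integrable and at least $\sigma(T+1)-\sigma(S)>0$.
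By~\eqref{parts}, $a_R\ge-b(T+1)$ on $[0,T+1]$, and $a_R\ge\max_{[0,T]}a_R-b$ on a
subinterval of length one. Hence $M(T)<\infty$.

\smallskip\emph{Choice of constants.}
Fix $\eps\in(0,1)$ and put $\delta=\eps/(2b)$ and $\kappa=\eps\delta/(16C)$. Choose
$K\ge2C$ and then $\eta>0$ so that
\begin{equation}\label{c1}
 \frac{8C^2}{K^2}\le\frac{\delta}{16C},\qquad \eta(C+K+1)\le\frac\kappa4 .
\end{equation}
Take a cycle $\gamma_\eta$ with mean value at least $-\eta$. Let $\ell$ be its length
and $B=\int_0^\ell|\gamma_\eta|\,dt<\infty$. Choose $T_1\ge T_0$ and then $T_2>T_1$ so
that $\ell\rho(T_2)\le1$ and
\begin{equation}\label{c2}
 \beta(T_1)+B\rho(T_1)\le\frac\kappa4,\qquad
 \rho(T_2)(M(T_1)+1)+2(K+1)e(T_2)\le\frac\kappa4 .
\end{equation}
Let $T\ge T_2$ be so large that $\rho(T)(M(T_2)+1)<\eps$. We claim that
$\rho(T)M(T)\le\eps$.

Suppose not. Then there are arbitrarily large $R$ for which $a=a_R$ satisfies
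$\rho(T)\max_{[0,T]}a>\eps$ and $\max_{[0,T_i]}a\le M(T_i)+1$ for $i=1,2$. Let $t_1$
be a maximum point of $a$ on $[0,T]$. Then $t_1>T_2$. Put $D=1/\rho(t_1)$ and
$t_2=t_1+\delta D$, so that
$$
 a(t_1)\ge\eps D,\qquad t_1\le CD,\qquad t_2\le2CD,\qquad
 \ell\le D\le1/\rho(T).
$$
The last bound is independent of $R$, so we may assume $R\ge2(K+1)D$.

\smallskip\emph{A cycle that avoids the shortfall.}
Let $t_0$ minimize $\varphi(t):=a(t)-\eta t$ on $[T_1,t_1]$. Apply~\eqref{close} to
$w_R$ at time $t_0$. The resulting cycle has length at most $2t_0\le KD$. Append
copies of $\gamma_\eta$ to obtain a cycle $\gamma$ of length $S\in[KD,(K+1)D]$. The
integral of $\gamma+\eta$ over any initial segment of the appended part is at least
$-B$. Since $\rho$ is nonincreasing, it follows that
$$
 J_S(\gamma)\ge J_{t_0}(w_R)-\beta(T_1)-B\rho(T_1)-\eta\int_{t_0}^S\rho\,dt .
$$
By~\eqref{parts}, integration by parts and the choice of $t_0$,
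\begin{align*}
 J_{t_0}(w_R)-\eta\int_{t_0}^{t_1}\rho\,dt
 &=-\int_0^{t_1}a\sigma\,dt+\int_{t_0}^{t_1}\varphi\sigma\,dt
   -\rho(t_0)\varphi(t_0)-\eta t_1\rho(t_1)\\
 &\ge-\int_0^{t_1}a\sigma\,dt-\rho(t_1)\varphi(t_0)-\eta C .
\end{align*}
Also $\varphi(t_0)\le\varphi(T_1)\le M(T_1)+1$ and $\int_{t_1}^S\rho\,dt\le K+1$. With
\eqref{c1} and~\eqref{c2} this gives
\begin{equation}\label{low}
 J_S(\gamma)\ge-\int_0^{t_1}a\sigma\,dt-\rho(T_2)(M(T_1)+1)-\frac\kappa2 .
\end{equation}

\smallskip\emph{The gain from postponing the shortfall.}
By~\eqref{parts}, $a\ge a(t_1)-b\delta D\ge a(t_1)/2$ on $[t_1,t_2]$. Since
$\rho(t_1+2CD)\le1/(2D)$, convexity of $\rho$ yields
$$
 \int_{t_1}^{t_2}\sigma\,dt\ge\frac{\delta}{2C}
 \bigl(\rho(t_1)-\rho(t_1+2CD)\bigr)\ge\frac{\delta}{4CD}.
$$
By \eqref{sig} and~\eqref{c1}, $t_2\sigma(S)\le\delta/(16CD)$. Using also
$a\le a(t_1)$ on $[0,t_1]$, we get
\begin{align*}
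 \int_0^{t_2}a(t)\bigl(\sigma(t)-\sigma(t+S)\bigr)\,dt
 &\ge\int_0^{t_1}a\sigma\,dt+a(t_1)\left(\frac{\delta}{8CD}-t_2\sigma(S)\right)\\
 &\ge\int_0^{t_1}a\sigma\,dt+\kappa .
\end{align*}
Lemma~\ref{l1}, with $t_2\le S$ in place of $T$, now gives
\begin{equation}\label{up}
 J_S(\gamma)\le-\int_0^{t_1}a\sigma\,dt-\kappa+2(K+1)e(T_2)+bS\rho(R)+\frac1R .
\end{equation}
From \eqref{low}, \eqref{up} and \eqref{c2} we conclude that
$\kappa/4\le b(K+1)\rho(R)/\rho(T)+1/R$. This is false for large $R$, and the claim
is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Since $M(T)$ is finite, Theorem~\ref{tA} applies to the sequence $w_R$. It gives a
stream $w_*$ such that, for all $T$,
\begin{equation}\label{lim}
 J_T(w_*)\ge\varliminf_{R\to\infty}J_T(w_R),\qquad \int_0^Tw_*\,dt\ge-M(T).
\end{equation}
Let $T\ge T_0$, let $w$ be any stream, and take $\gamma$ and $S$ as
in~\eqref{close}. For $R\ge4T$, Lemma~\ref{l1} and~\eqref{parts} give
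\begin{multline*}
 J_T(w)-\beta(T)\le J_T(w_R)+\rho(T)a_R(T)+\int_0^Ta_R(t)\sigma(t+S)\,dt\\
 +4Ce(T)+2bT\rho(R)+\frac1R .
\end{multline*}
Note that $\int_0^T\sigma(t+S)\,dt\le\rho(T)$. Letting $R\to\infty$ and then taking
the supremum over $w$, we obtain
$$
 0\le V(T)-J_T(w_*)\le\beta(T)+2\rho(T)M(T)+4Ce(T).
$$
The right-hand side tends to zero by Lemma~\ref{l2}.

If $\varliminf t\rho(t)>0$, then Lemma~\ref{l2} gives $M(T)=o(T)$. By \eqref{lim}
and~\eqref{e}, the mean value of $w_*$ tends to zero, while the upper limit of the
mean value of any stream is at most zero.
\end{proof}

\begin{rem}
Conditions (i)--(iii) were used only through the upper bound on $g$ and through
Theorem~\ref{tA}. The proof therefore applies to any family of streams that is
uniformly bounded above and satisfies (iv), (v) and the assertion of
Theorem~\ref{tA}, whatever system generates it.
\end{rem}

To prove that the bound on $t\rho(t)$ is necessary, we use a one-sector model with
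output $F(x)$, reversible investment $u$ and linear utility of consumption:
\begin{equation}\label{inv}
 \int_0^\infty\rho(t)\bigl(F(x)-u\bigr)\,dt\to\max,\qquad
 \dot x=u\in[-1,1],\quad x\ge0,\quad x(0)=0 .
\end{equation}
Throughout, $F$ is continuous, concave and nondecreasing, with $F(0)=1$ and
$F(\infty)\le5/4$. Every state is not worse than $0$, so conditions (i)--(v) hold
with $\tau=\theta=0$. We write $J_T(x)$ for the value of $J_T$ on the stream of a
trajectory $x$.

\begin{teo}\label{t2}
If $\rho$ is a discount factor with $\sup_t t\rho(t)=\infty$, then for some $F$
problem~\eqref{inv} has no overtaking optimal process. Consequently, for a convex
discount factor $\rho$, all problems satisfying \textup{(i)--(v)} have overtaking
optimal processes if and only if $\rho(t)=O(1/t)$.
\end{teo}

We first derive some necessary conditions.

\begin{lem}\label{l3}
Let $\int_0^\infty\rho\,dt=\infty$, and let $x$ be a weakly overtaking optimal
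trajectory in~\eqref{inv}. Then\textup:
\begin{enumerate}\itemsep=0pt
\item[\upshape(a)] $t-x(t)\to\infty$\textup;
\item[\upshape(b)] $x(T)=0$ at each $T>0$ with $\rho(T+0)\le\rho(T-0)/2$\textup;
\item[\upshape(c)] if $x$ is overtaking optimal, there is no sequence $t_j$ with
$x(t_j)\to\infty$ and $\inf_j\rho(t_j)x(t_j)>0$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $t-x(t)=\int_0^t(1-u)\,ds$ is nondecreasing. If it were bounded, we
would have $J_T(x)\le\frac14\int_0^T\rho\,dt+O(1)$, whereas the zero trajectory
yields $\int_0^T\rho\,dt$. This proves~(a).

For $T>0$ and $0<\Delta\le x(T)$, put
$$
 z(t)=x(T)-\Delta+|t-T|,\quad y=\min\{x,z\},\quad
 \omega=F(\infty)-F(x(T)-\Delta)\le\tfrac14 .
$$
The trajectory $y$ is admissible. The difference $d=x-y\ge0$ is nondecreasing from
$0$ to $\Delta$ on $[0,T]$ and nonincreasing afterwards. By concavity, the utility
of $y$ minus that of $x$ is at least $\dot d-F'(z)d$ a.e. The integrals of $F'(z)$
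over $[0,T]$ and over $[T,\infty)$ are each at most $\omega$. By Fubini's theorem
and the monotonicity of $\rho$, we have
$\int_0^T\rho F'(z)d\,dt\le\omega\int_0^T\rho\dot d\,dt$. Hence
\begin{align}\label{n1}
 J_T(y)-J_T(x)&\ge(1-\omega)\Delta\rho(T-0),\\ \label{n2}
 J_{T'}(y)-J_{T'}(x)&\ge(1-\omega)\Delta\rho(T-0)-(1+\omega)\Delta\rho(T+0),
 \qquad T'\ge T .
\end{align}
In case (b), the right-hand side of~\eqref{n2} is at least $\Delta\rho(T-0)/8>0$. So
no such $\Delta$ exists, and $x(T)=0$.

To prove (c), suppose that $x(t_j)\to\infty$ and $\rho(t_j)x(t_j)\ge2\eps>0$. Make
the above modification with $T=t_j$ and $\Delta=\eps/\rho(t_j)\le x(t_j)/2$. The
corresponding numbers $\omega_j$ tend to zero. The $j$th modification changes $x$
on an interval that lies to the right of $x(t_j)/2$ and is bounded by~(a). Passing
to a subsequence, we may assume that these intervals follow one another without
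overlap and that $\sum_j\omega_j\le1/4$. Let $y$ be obtained by making all the
modifications. By \eqref{n1} and~\eqref{n2},
$$
 J_{t_j}(y)-J_{t_j}(x)\ge(1-\omega_j)\eps-2\eps\sum_{i<j}\omega_i\ge\frac\eps2
$$
for all $j$. So $x$ is not overtaking optimal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Since $t\rho(t)$ is unbounded, $\rho$ is not summable. There are points $T_j$,
$j\ge1$, with
$$
 T_j\rho(T_j)\ge4^j,\qquad\rho(T_j/2)\le2\rho(T_j).
$$
Indeed, take $t$ with $t\rho(t)\ge4^j$ and maximize $T\rho(T)$ over
$T\in\{t,t/2,t/4,\dots\}$. Put
$$
 K_j=2^{-j-7}T_j,\qquad F(\chi)=1+\sum_{j\ge1}\frac{32}{T_j}\min\{\chi,K_j\},
$$
so that $F(\infty)=5/4$. Suppose that $x$ is overtaking optimal.

Assume that $x\le K_j/2$ on $[T_j/2,T_j]$. On this interval replace $x$ by
$$
 y(t)=\max\bigl\{x(t),\ \min\{K_j,\ t-T_j/2,\ T_j-t\}\bigr\}.
$$
The difference $y-x$ lies in $[0,K_j]$ and vanishes at the endpoints. By the second
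mean value theorem, the additional investment costs at most
$K_j\rho(T_j/2)\le2K_j\rho(T_j)$. On a subinterval of length at least $T_j/4$ we have
$F(y)-F(x)\ge16K_j/T_j$, so the additional output is worth at least
$4K_j\rho(T_j)$. This contradicts optimality.

Thus $x(t_j)>K_j/2$ for some $t_j\le T_j$. Then
$\rho(t_j)x(t_j)\ge2^{j-8}\to\infty$, contrary to Lemma~\ref{l3}(c). The last
assertion of the theorem follows by combining this with Theorem~\ref{t1}.
\end{proof}

We turn to exhaustible resources, for which a restart is in general impossible.
Supplement system~\eqref{p2} with stocks $s\in\R^{n'}$:
\begin{equation}\label{res}
 \dot s(t)=-h(x(t),u(t)),\qquad s(t)\ge0,\qquad s(0)=s_0 .
\end{equation}
Here $h\colon\cU\to\R_+^{n'}$, and all components of $s_0$ are positive. We write
$|h|$ and $|s_0|$ for the sums of the components. Admissibility now
includes~\eqref{res}, while a process is still any solution of~\eqref{p2}. In place
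of (iv) and~(v) we assume the following:
\begin{enumerate}\itemsep=0pt
\item[(vi)] $g$ is bounded, and $h=0$ along some process starting at $x_0$;
\item[(vii)] there is $L\ge0$ such that, for every process $(x',u')$, every
$\chi\in A$ and every $T>0$, some process $(x,u)$ starting at $\chi$ satisfies
$$
 \int_0^T\!g(x,u)\,dt\ge\int_0^T\!g(x',u')\,dt-L,\qquad
 \int_0^T\!|h(x,u)|\,dt\le\int_0^T\!|h(x',u')|\,dt .
$$
\end{enumerate}
For bounded $g$, condition (vii) holds if any two points of $A$ can be joined in
bounded time without using the resources. It also holds for contracting systems,
namely, when $A$ is compact and invariant, $U$ and $h$ do not depend on $x$, $g$ is
uniformly H\"older in $x$, and trajectories with the same control approach each
other at a uniform exponential rate.

\begin{teo}\label{t3}
Let $\rho$ be a discount factor, not necessarily convex. If
$\sup_t t\rho(t)<\infty$, then every problem \eqref{p1}, \eqref{p2}, \eqref{res}
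that satisfies \textup{(vi), (vii)} and, with the state $(x,s)$, conditions
\textup{(i)--(iii)} has an overtaking optimal process. If $\sup_t t\rho(t)=\infty$,
then some problem of this class has no weakly overtaking optimal process.
\end{teo}

Here we use the following special case of Besov's theorem.\footnote{Its local
hypotheses follow from (i)--(iii). The initial condition can be written as the
state constraint $|x(t)-x_0|\le(1+|x_0|)(e^{C_0t}-1)$.}

\begin{teA}[{\cite[Proposition 2 and Theorem 1]{Be}}]\label{tB}
Let \textup{(i)--(iii)} hold with bounded $g$, and let $\lambda$ be a locally
integrable function such that
\begin{equation}\label{tail}
 \varlimsup_{T\to\infty}\,\sup_{T'>T}\,\sup_w\int_T^{T'}\rho\,(w-\lambda)\,dt\le0,
\end{equation}
where $w$ ranges over all streams. Then $\lim_{T\to\infty}J_T(w-\lambda)$ exists in
$[-\infty,\infty)$ for every stream. If this limit is finite for some stream, then
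it attains its maximum.
\end{teA}

A maximizer in Theorem~\ref{tB} is overtaking optimal. We will take for $\lambda(t)$
the best mean net utility when the resources are bought at a price of order $t$.

\begin{proof}[Proof of Theorem \ref{t3}]
Let $t\rho(t)\le C$. For $j\in\mathbb Z$, let $v_j(T)$ be the supremum of
$\int_0^T(g-2^j|h|)\,dt$ over all processes, with arbitrary initial states. By~(vi),
$|v_j(T)|\le T\sup|g|$. Splitting processes, and concatenating them with the help
of~(vii), we get
$$
 v_j(T)+v_j(T')-L\le v_j(T+T')\le v_j(T)+v_j(T').
$$
By the usual subadditivity argument (cf.~\cite{Le}), the limit
$c_j:=\lim_{T\to\infty}v_j(T)/T$ exists and
\begin{equation}\label{cj}
 c_jT\le v_j(T)\le c_jT+L .
\end{equation}
The sequence $c_j$ is bounded and nonincreasing. Let $c_\infty$ be its limit as
$j\to+\infty$. Put $\lambda=c_j$ on $I_j:=[2^j,2^{j+1})$ for $j\ge0$, and $\lambda=0$
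on $[0,1)$. Note that $\rho\le C2^{-j}$ on $I_j$.

Let us verify~\eqref{tail}. Fix an integer $i\ge1$. By~\eqref{cj} and the second
mean value theorem, the integral of $\rho\,(g-2^{j-i}|h|-c_{j-i})$ along a process
over any interval $I\subset I_j$ is at most $CL2^{-j}$. Therefore
$$
 \int_I\rho\,(g-\lambda)\,dt\le CL2^{-j}+C2^{-i}\int_I|h|\,dt+C(c_{j-i}-c_j).
$$
Summing over $j$, we find that for all admissible processes, $T\in I_k$ and $T'>T$,
$$
 \int_T^{T'}\rho\,(g-\lambda)\,dt\le
 2CL2^{-k}+C2^{-i}|s_0|+Ci\,(c_{k-i}-c_\infty).
$$
Letting $k\to\infty$ and then $i\to\infty$ gives~\eqref{tail}.

Next we construct an admissible process with a finite value. Use no resources up to
time $2^k$. Then, successively for $j\ge k$, use \eqref{cj} and (vii) to continue the
process on $I_j$ so that
\begin{equation}\label{blk}
 \int_{I_j}(g-2^j|h|-c_j)\,dt\ge-L-1 .
\end{equation}
By~\eqref{cj}, the same integral over a final segment of $I_j$ is at most $L$. So
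over an initial segment it is at least $-2L-1$, and hence
$\int_{I_j}\rho\,(g-\lambda)\,dt\ge-C(2L+1)2^{-j}$. Comparing~\eqref{blk} with the
inequality $\int_{I_j}(g-2^{j-1}|h|-c_{j-1})\,dt\le L$, we also obtain
$$
 \int_{I_j}|h|\,dt\le2(c_{j-1}-c_j)+(2L+1)2^{1-j}.
$$
Both bounds are summable in $j$. For large $k$ the process therefore
satisfies~\eqref{res} and has a finite value. Theorem~\ref{tB} proves the first
assertion.

For the second we use Gale's cake-eating problem~\cite{Ga} with a suitable utility.
Choose $T_j\ge1$ with $T_j\rho(T_j)\ge4^j$. Let $A=\{0\}$, $f=0$, $U=[0,1]$, $h=u$,
$s_0=1/4$, and
$$
 g(u)=\sum_{j\ge1}2^{-j}\min\{T_ju,1\}.
$$
Given an admissible control, set it equal to zero on an interval $[0,t_0]$ so long
that an amount $\xi\in(0,1/4]$ of the resource remains unused. This loses at most
$\rho(0)t_0$. By Chebyshev's inequality, the new control is at most $1/(2T_j)$ on a
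subset of $[0,T_j]$ of measure at least $T_j/2$. Spread the amount $\xi$ uniformly
over this subset. The control there remains at most $1/T_j$, so the gain is at
least $\rho(T_j)2^{-j}T_j\xi\ge2^j\xi$. For large $j$ the gain exceeds the loss. The
control has been changed only on a bounded interval, so the original one was not
weakly overtaking optimal.
\end{proof}

We end with four examples. The first compares Theorem~\ref{t1} with earlier
results, and the others concern its hypotheses.

\begin{exa}\label{ex1}
In~\eqref{inv} take $\rho(t)=1/(t+1)$ and $F(\chi)=\frac54-\frac1{4\ln(e+\chi)}$.
Theorem~\ref{t1} gives a uniformly overtaking optimal process. There is no optimal
steady state, and the time needed to pass from one trajectory to another is
unbounded. Since $x(t)\le t$ and $\int_0^T\rho u\,dt\ge0$, the integral
$J_T(w-c)$ tends to $-\infty$ for every stream if $c\ge5/4$. If $c<5/4$, it tends to
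$+\infty$ for some stream.

No time-dependent normalization $\lambda$ makes Theorem~\ref{tB} applicable either.
The control equal to $1$ on $[0,T]$ and to $-1$ on $(T,2T]$ has utility at least $2$
on $(T,2T]$. Hence~\eqref{tail} forces
$\int_T^{2T}\rho\lambda\,dt\ge2\ln2-o(1)$, and so
$J_{2^j}(\lambda)\ge(2-o(1))j\ln2$. But $J_T(w)\le\frac54\ln(1+T)$, so the limit of
$J_T(w-\lambda)$ is $-\infty$ for every stream.
\end{exa}

\begin{exa}\label{ex2}
Convexity of $\rho$ cannot be omitted in Theorem~\ref{t1}. Let $\rho(t)=2^{-j}$ for
$2^j\le t+1<2^{j+1}$. This factor is within a factor of two of $1/(t+1)$. Let $F$
in~\eqref{inv} be strictly increasing. By Lemma~\ref{l3}(b), an overtaking optimal
trajectory would vanish at all points $2^j-1$. Between two consecutive points it
would maximize $\int F(x)\,dt$, so it would rise and then fall at unit speed. At the
midpoints we would have $x=2^{j-1}$ and $\rho x=1/2$, contrary to
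Lemma~\ref{l3}(c).
\end{exa}

\begin{exa}\label{ex3}
For power factors, passing to weak overtaking optimality does not move the
threshold. Let $\rho(t)=(1+t)^{-\alpha}$ with $0<\alpha<1$, and fix
$\nu\in(\alpha,1)$. In~\eqref{inv} take $F'(\chi)=\alpha(1+\chi/\kappa)^{-1/\nu}$, with
$\kappa\in(0,1]$ so small that $F(\infty)\le5/4$. Then
$$
 J_T(x)=\int_0^T\bigl(\rho F(x)+\dot\rho\,x\bigr)\,dt-\rho(T)x(T).
$$
The integrand is strictly concave in $x$, with its maximum on the admissible
trajectory $X(t)=\kappa((1+t)^\nu-1)$.

Suppose that $x$ is weakly overtaking optimal. On $[0,T]$ replace $x(t)$ by the
point of the interval $[x(T)-(T-t),\,x(T)+(T-t)]$ nearest to $X(t)$. The new
trajectory is admissible, lies between $x$ and $X$, and has the same endpoints as
$x$. By optimality it coincides with $x$. Letting $T\to\infty$ and using
Lemma~\ref{l3}(a), we get $x=X$.

Now let $d(t)=\frac\kappa2((1+t)^{\nu'}-1)$ with $\alpha<\nu'<(\alpha+\nu)/2$. The
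trajectory $X-d\ge X/2$ is admissible. By Taylor's formula, its integrand differs
from that of $X$ by $O(t^{2\nu'-\alpha-\nu-1})$, which is summable at infinity.
Since $\rho(T)d(T)\to\infty$, we have $J_T(X-d)-J_T(X)\to+\infty$. So there is no
weakly overtaking optimal process.
\end{exa}

\begin{exa}\label{ex4}
Conditions (v) and (vii) cannot simply be dropped. Consider a variant of Gale's
example in which a resource is converted into a durable good:
$$
 \dot s=-u_1,\qquad\dot x=u_2,\qquad 0\le u_1\le1,\qquad 0\le u_2\le u_1-u_1^2/2,
$$
with $s,x\in[0,1]$, $s(0)=1$, $x(0)=0$ and $g=x$. The problem is concave and
satisfies (i)--(iv). Every admissible process has $x(\infty)<1$. The control
$u_1=\eps$ on $[0,1/\eps]$ allows $x(\infty)=1-\eps/2$. Hence, if
$\int_0^\infty\rho\,dt=\infty$, then every process is overtaken by another with a
margin that tends to infinity.
\end{exa}

\end{document}
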